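# Sharp Approximation Bounds for Neural Oscillators

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural oscillator is a second-order ordinary differential equation (ODE) whose right-hand side is a ReLU network, followed by a readout multilayer perceptron (MLP). For Lipschitz causal operators acting on Lipschitz inputs, the approximation bound of Huang, Zuev, Xia, and Beer decays like $(\ln\ln N)^3/\ln N$ in the number $N$ of parameters. In this study, the optimal rates are determined for the same model and activation function. With $p$ input channels, the worst-case error has order $N^{-\min(1,2/p)}$. For operators that start at rest and parameters bounded by $W$, it has order $1/N+1/\ln(NW)$. With $r$ oscillator units and $L$-Lipschitz inputs on $[0,T]$, the worst-case error over operators with a concave modulus of continuity $\phi$ is asymptotic to $\frac12\phi(pLT/(2r))$, and no other nonlinear ODE of the same dimension can improve this constant. Finally, locally Lipschitz second-order dynamical systems are approximated by neural oscillators whose size does not depend on the accuracy.

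**Keywords:** Neural oscillator; Optimal approximation rates; Causal continuous operator; Parametric complexity

## 1. Introduction

Many learning problems in science and engineering ask for a causal map from one temporal function to another. Models based on ODEs are natural candidates, since they are causal by construction. They include continuous-time recurrent neural networks (RNNs) (Hanson and Raginsky, 2020), state-space models (Gu et al., 2022), and neural oscillators (Rusch and Mishra, 2021; Rusch and Rus, 2025).

Lanthaler et al. (2023) proved that neural oscillators are universal for causal continuous operators. Huang et al. (2025, Theorem 1) made this quantitative. With $p$ input channels, $pM$ oscillator units, and a readout of depth $H+1$, their error bound has the form

$$
\phi_\Phi\!\left[O\!\left(\frac{(\ln M)^2}{M}\right)\right]+O\!\left(M^5H^{-1/[p(M+1)+1]}\right),\tag{1}
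$$

where $\phi_\Phi$ is a modulus of continuity of the target. For a Lipschitz target, optimizing Eq. (1) over models with $N$ parameters gives $(\ln\ln N)^3/\ln N$. They concluded that the model faces the curse of parametric complexity, and they asked whether a nonlinear encoder can improve the first term. Their Theorem 2 gives widths $O(\varepsilon^{-2})$ at accuracy $\varepsilon$ for stable second-order systems of Barron class. The generalization analysis of Huang et al. (2026) uses these two bounds, and no sharper ones appear to be available.

For other operator architectures, the curse of parametric complexity was established by Lanthaler and Stuart (2026). Schwab et al. (2023) obtained algebraic rates for Lipschitz operators with super-expressive activations or nonstandard architectures. Lanthaler (2024) showed that exponentially many bits remain necessary, and Pan et al. (2024) constructed entropy-optimal discrete-time RNNs for fading-memory systems.

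A separate line of work shows that small recurrent systems can carry much information. Siegelmann and Sontag (1994) stored circuits in a real weight. Zhang et al. (2023) and Abadie et al. (2026) approximated functions by iterating a ReLU network of fixed size. Bournez and Pouly (2020) constructed a polynomial ODE whose solutions approximate every continuous function of time. These ideas motivate the construction below. Here, however, the input is an entire function, the output is required in real time, and the memory of the model must grow with the accuracy.

In this study, the ReLU neural oscillator of Huang et al. (2025) is analyzed without modification. Section 2 gives the setting and informal statements. Section 3 gives the formal results, which are proven in the appendices. The contributions are the following.

1. In Section 3.1, Theorem 1 removes the logarithms from the first term of Eq. (1). It also replaces the second term by an arbitrarily small number, apart from the error in the initial value of the output. The ODE has only $O(M)$ parameters, and just one of them depends on the target.
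2. In Section 3.2, Theorem 2 supplies matching lower bounds. It determines the leading constant in terms of the number of units, the optimal rate in terms of the number of parameters, and the trade-off between the number and the magnitude of the parameters.
3. In Section 3.3, Theorem 3 replaces the widths $O(\varepsilon^{-2})$ for second-order systems by a width independent of $\varepsilon$, with no stability or Barron assumption.

**Notations:** For a vector, $|\cdot|$ is the maximum norm and $|\cdot|_1$ is the sum of the absolute entries. The vectors $\mathbf e_j$ form the standard basis, and $\|\mathbf u\|_{[0,t]}=\sup_{\tau\le t}|\mathbf u(\tau)|$. The ReLU is $\sigma(x)=\max(0,x)$. Convolution is $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau$. A *modulus* is a continuous nondecreasing function on $[0,\infty)$ that vanishes at zero. The positive constants $c$ and $C$ may change from line to line. They, and the constants implicit in $O(\cdot)$ and $\asymp$, depend only on the data $p,q,T,B,L,A,D$ introduced below.

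## 2. Neural Oscillator

A neural oscillator maps a continuous input $\mathbf u:[0,T]\to\mathbb R^p$ to an output $\mathbf y:[0,T]\to\mathbb R^q$ through

$$
\mathbf x''(t)=\Gamma[\mathbf x(t),\mathbf x'(t),\mathbf u(t)],\qquad
\mathbf y(t)=\Pi[\mathbf x(t),\mathbf u(0),t],\qquad
\mathbf x(0)=\mathbf x'(0)=\mathbf 0.\tag{2}
$$

Here $\Gamma$ is a ReLU MLP with one hidden layer of width $w_\Gamma$, and $\Pi$ is a ReLU MLP of any depth, possibly affine. The $r$ coordinates of $\mathbf x$ are called *units*. An *architecture* specifies the layer widths and which weights and biases may be nonzero. These entries are its *parameters*. The symbol $\Gamma_\theta$ denotes a network in which one parameter $\theta$ is free and all others are fixed.

**Assumption 1:** For given $B,L>0$, the set $K$ consists of all inputs with $|\mathbf u(t)|\le B$ and $|\mathbf u(t)-\mathbf u(s)|\le L|t-s|$ on $[0,T]$.

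**Assumption 2:** The operator $\Phi:K\to C([0,T];\mathbb R^q)$ is causal and uniformly continuous, in the sense that there are moduli $\phi_1,\dots,\phi_q$ with

$$
|\Phi_j[\mathbf u](t)-\Phi_j[\tilde{\mathbf u}](t)|\le\phi_j\big(\|\mathbf u-\tilde{\mathbf u}\|_{[0,t]}\big).
$$

**Assumption 3:** A modulus $\omega$ satisfies $|\Phi[\mathbf u](t)-\Phi[\mathbf u](s)|\le\omega(|t-s|)$ for all $\mathbf u\in K$.

Assumption 3 only names a modulus, which exists because $\Phi(K)$ is compact. By Assumption 2, $\Phi[\mathbf u](0)=\mathbf f(\mathbf u(0))$ for a continuous function $\mathbf f$ on $[-B,B]^p$. The operator *starts at rest* if $\mathbf f=\mathbf 0$. In general, put

$$
\Psi[\mathbf u](t)=\Phi[\mathbf u](t)-\mathbf f(\mathbf u(0)).
$$

**Setting 1:** The error of a model is $\sup_{\mathbf u\in K}\|\Phi[\mathbf u]-\mathbf y\|_{[0,T]}$. Optimal rates are stated for $q=1$ and three classes:

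- $\mathcal F_\phi$ contains the operators that satisfy Assumption 2 with $\phi_1=\phi$.
- $\mathcal L$ contains those with $\phi_1(s)=As$ and $\omega(s)=Ds$, for given $A,D>0$.
- $\mathcal L_0$ contains the members of $\mathcal L$ that start at rest.

For a class $\mathcal F$, define

$$
\mathcal E_r(\mathcal F)=\sup_{\Phi\in\mathcal F}\ \inf_{\text{models with }r\text{ units}}\text{error},
$$

$$
\mathcal E(\mathcal F;N,W)=\inf_{\substack{\text{architectures with at}\\ \text{most }N\text{ parameters}}}\ \sup_{\Phi\in\mathcal F}\ \inf_{\substack{\text{parameter values of}\\ \text{magnitude at most }W}}\text{error}.
$$

**Informal Statement of Theorem 1:** *An ODE with $pM+q+6$ units and $O(M)$ parameters approximates each $\Psi_j$ with an error arbitrarily close to $\frac12\phi_j(LT/(2M))$ or smaller.*

**Informal Statement of Theorem 2:** *For concave $\phi$,*

$$
\mathcal E_r(\mathcal F_\phi)\sim\frac12\phi\Big(\frac{pLT}{2r}\Big),\qquad
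\mathcal E(\mathcal L_0;N,W)\asymp\frac1N+\frac1{\ln(NW)},\qquad
\mathcal E(\mathcal L;N,\infty)\asymp N^{-\min(1,2/p)}.
$$

**Informal Statement of Theorem 3:** *One architecture approximates all locally Lipschitz second-order systems of given dimensions to every accuracy.*

## 3. Sharp Approximation Bounds of the Neural Oscillator

The upper bound for causal operators is established in Subsection 3.1, its optimality in Subsection 3.2, and the bound for dynamical systems in Subsection 3.3.

### 3.1. Causal Continuous Operators

In this subsection, the work of the readout is moved into the ODE. Lemma 1 generates a control signal from one weight. Lemma 2 uses this signal to evaluate the neurons of a wide network one after another. Lemma 3 provides the wide network, and Lemma 4 transfers its value to the position of a unit. The proofs are in Appendix A.

**Lemma 1:** *Let $m,I\ge1$ be integers and $0<\eta\le1$. There is an input-free $\Gamma_\theta$ with five units, ten hidden neurons, and at most 40 parameters that has the following property. For every step function $s^*:[0,T]\to\{0,\dots,m\}$ with at most $I$ intervals of constancy, some $\theta$ makes the velocity $s=x_5'$ satisfy*

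$$
\int_0^T|s(t)-s^*(t)|\,dt\le\eta.
$$

*All parameters, including $\theta$, have magnitude at most $(2mI/\eta)^C$.*

**Remark 1:** The proof writes a trajectory as a linear filter applied to a sequence of signs. This idea comes from exactly solvable chaos (Corron et al., 2006). Here it is realized by a continuous ReLU vector field with zero initial conditions.

**Definition 1:** Write $\mathbf d=(\mathbf z,\mathbf z',\mathbf u,1)\in\mathbb R^{2n+p+1}$. For positive integers $n$ and $J\le Q$, an *$(n,J,Q)$-program* is a map $\mathbf G(t,\mathbf d)\in\mathbb R^n$ which, on each of $J$ equal subintervals of $[0,T]$, has the form

$$
\mathbf G(t,\mathbf d)=\sum_{k=1}^Qc_k\,\sigma(\mathbf a_k\cdot\mathbf d)\,\mathbf e_{j_k},\qquad|c_k|\le Q,\quad|\mathbf a_k|_1\le1.
$$

The subintervals are called *slots*. The data $c_k,\mathbf a_k,j_k$ may differ from slot to slot.

**Lemma 2:** *Let $K'$ be a compact set of continuous inputs bounded by $R\ge1$. Fix $n$, $J\le Q$, and $0<\eta\le1$. There is a $\Gamma_\theta$ with $n+6$ units, width $w_\Gamma=24n+8p+22$, and at most $4w_\Gamma$ parameters that has the following property. For every $(n,J,Q)$-program $\mathbf G$, there is a $\theta$ such that the first $n$ units $\mathbf z$ satisfy*

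$$
\Big|\mathbf z'(t)-\int_0^t\mathbf G(\tau,\mathbf d(\tau))\,d\tau\Big|\le\eta\tag{3}
$$

*for every $\mathbf u\in K'$ and every $t\le T$ for which $|\mathbf z|,|\mathbf z'|\le R$ on $[0,t]$. If the inputs are $L$-Lipschitz, all parameters have magnitude at most $(2nQR/\eta)^C$.*

**Remark 2:** Sequential evaluation of neurons appears in narrow deep networks (Kidger and Lyons, 2020) and in externally modulated delay systems (Stelzer et al., 2021). Clocked registers in ODEs go back to Branicky (1995), and Abadie et al. (2026) separate a stored program from a real arithmetic unit in discrete time. Lemma 2 bounds the residual of the equation rather than the error of its solution. This allows Theorem 1 to avoid a Grönwall factor, which is needed to reach the optimal parameter magnitude.

For an integer $M\ge1$ and $0<\gamma\le1$, put $h=T/(2M)$, $t_l=lh$, and

$$
E_j=\tfrac12\phi_j\big((1+\gamma)Lh\big)+\tfrac12\phi_j(\gamma Lh).
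$$

For $0<\tau<T$, let $\mathbf S_\tau\mathbf u$ list the samples $\mathbf u(t_l)$ with $0\le t_l<\tau$, followed by $\mathbf u(\tau)$.

**Lemma 3:** *Let $0<\delta\le1$. There is an integer $V\le(1+\omega(T))^2(2/\gamma)^{CM}\delta^{-2}$ such that, for every $\Phi$ satisfying Assumptions 1 to 3 and every $\tau$ and $j$, some network*

$$
F_{\tau,j}(\boldsymbol\zeta)=\sum_{k=1}^Vc_k\,\sigma(\mathbf a_k\cdot\boldsymbol\zeta/B+b_k),\qquad|c_k|,\ |\mathbf a_k|_1,\ |b_k|\le1,
$$

*satisfies, for all $\mathbf u\in K$,*

$$
|F_{\tau,j}(\mathbf S_\tau\mathbf u)-\Psi_j[\mathbf u](\tau)|\le E_j+\delta,\qquad|F_{\tau,j}(\mathbf S_\tau\mathbf u)|\le\omega(T)+\delta.\tag{4}
$$

**Lemma 4:** *For $\nu\ge1$, put $H_\nu(t)=\nu^2te^{-\nu t}$ and $\omega_\nu=\int_0^\infty H_\nu(t)\,\omega(\min(t,T))\,dt$. Let $v\in C^2[0,t_*]$, $t_*\le T$, satisfy $v(0)=v'(0)=0$ and*

$$
\Big|v'(t)-\int_0^t(\nu^2\xi-2\nu v'-\nu^2v)\,d\tau\Big|\le\eta\le1,
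$$

*where $\xi$ is piecewise continuous and $|\xi|\le Y$. Then $|v|,|v'|\le3\nu^2(1+T)(Y+1)$. Moreover, every function $\psi$ with modulus $\omega$ and $\psi(0)=0$ satisfies*

$$
|v-\psi|\le H_\nu*|\xi-\psi|+\omega_\nu+\eta\quad\text{on }[0,t_*].
$$

The kernel $H_\nu$ is a probability density with mean $2/\nu$, and $H_\nu\le\nu$. Thus $\omega_\nu\to0$ as $\nu\to\infty$, and $\omega_\nu\le2D/\nu$ when $\omega(s)=Ds$.

**Theorem 1:** *Fix $K$ as in Assumption 1, a modulus $\omega$, an integer $M\ge1$, and $\gamma,\delta\in(0,1]$. There is a $\Gamma_\theta$ with*

$$
r=pM+q+6,\qquad w_\Gamma=24(pM+q)+8p+22,
$$

*and at most $4w_\Gamma$ parameters that has the following property. For every $\Phi$ satisfying Assumptions 2 and 3, there is a $\theta$ such that $q$ designated units $\mathbf v=(v_1,\dots,v_q)$ satisfy*

$$
|\Psi_j[\mathbf u](t)-v_j(t)|\le\frac12\phi_j\Big(\frac{(1+\gamma)LT}{2M}\Big)+\frac12\phi_j\Big(\frac{\gamma LT}{2M}\Big)+\delta\tag{5}
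$$

*for all $\mathbf u\in K$, $t\in[0,T]$, and $j$. If $\omega(s)=Ds$, all parameters of $\Gamma_\theta$ have magnitude at most $(2/\gamma)^{CM}\delta^{-C}$.*

*If $\Phi$ starts at rest, the linear readout $\mathbf y=\mathbf v$ therefore attains Eq. (5). In general, for any ReLU MLP $\Pi_0$, the readout $\mathbf y=\mathbf v+\Pi_0(\mathbf u(0))$ attains Eq. (5) with the additional term $\sup_{[-B,B]^p}|f_j-\Pi_{0,j}|$.*

**Remark 3:** Huang et al. (2025) use the norm $|\cdot|_1$. Their hypotheses imply Assumption 2 with $\phi_j(s)=\phi_{\Phi_j}(ps)$, where $\phi_\Phi=\sum_j\phi_{\Phi_j}$. Summing Eq. (5) over $j$ gives $\frac12\phi_\Phi(pLT/(2M))$ plus an arbitrarily small number. Their first term is $\phi_\Phi(32c_KpLT(\ln M)^2/M)$ with $c_K>1$. The size of $\Gamma_\theta$ does not depend on $\gamma$ or $\delta$, and the readout approximates a function of $p$ variables instead of $p(M+1)+1$ variables. Eq. (5) also requires neither bounded time derivatives of the outputs nor a finite value of $\phi_j'(0)$.

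### 3.2. Lower Bounds and Optimal Rates

In this subsection, Lemma 5 limits what $r$ units can remember, and Lemma 6 limits how many operators can be represented with bounded parameters. They adapt, respectively, the antipodal argument of DeVore et al. (1989) and the packing argument used for Lipschitz operators by Lanthaler (2024). The proofs are in Appendix B.

**Lemma 5:** *Let $\phi$ be a concave modulus, $r\ge1$, and $0<T_0<T$. Put $m=\lfloor2r/p\rfloor+1$ and $\alpha=\min(B,LT_0/(2m))$. There is a $\Phi\in\mathcal F_\phi$, starting at rest, for which every model in Eq. (2) with $r$ units has error at least $\frac12\phi(2\alpha)$. This holds even if $\Gamma$ is an arbitrary Lipschitz function and the readout is an arbitrary function of $\mathbf x(t),\mathbf x'(t),\mathbf u(t),\mathbf u(0),t$. If $T_0=T/2$ and $\phi(s)=A's$, then $\Phi$ satisfies Assumption 3 with $\omega(s)=2pA'Ls$.*

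**Lemma 6:** *For $N\ge2$ and $1\le W<\infty$, it holds that $\mathcal E(\mathcal L_0;N,W)\ge c/\ln(NW)$.*

**Theorem 2:** *In Setting 1, the following statements hold.*

*(a) If $\phi$ is concave and $r\ge\max(p+7,\,pLT/(4B))$, then*

$$
\frac12\phi\Big(\frac{pLT}{2r+p}\Big)\le\mathcal E_r(\mathcal F_\phi)\le\frac12\phi\Big(\frac{pLT}{2(r-p-6)}\Big).
$$

*In particular, $\mathcal E_r(\mathcal F_\phi)=(1+O(1/r))\,\frac12\phi(pLT/(2r))$.*

*(b) For all $N\ge C$, uniformly in $1\le W\le\infty$,*

$$
\mathcal E(\mathcal L_0;N,W)\asymp\frac1N+\frac1{\ln(NW)}.
$$

*(c) For all $N\ge C$,*

$$
\mathcal E(\mathcal L;N,\infty)\asymp N^{-\min(1,2/p)}.
$$

**Remark 4:** Part (a) and Lemma 5 answer the question in Remark 7 of Huang et al. (2025). The factor $(\ln M)^2$ can be removed, and no nonlinear ODE encoder improves the remaining order $1/M$. The exponent $2/p$ in part (c) arises only at $t=0$, when the state is zero and the readout must compute $\mathbf f$ alone.

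**Remark 5:** By part (b), accuracy $\varepsilon$ on $\mathcal L_0$ is attainable, up to constants, exactly when $N\gtrsim1/\varepsilon$ and $\ln(NW)\gtrsim1/\varepsilon$. Thus the number of parameters need not be exponential, but a small model must have exponentially large parameters. The packing in Appendix B.2 also shows that some targets require $2^{c/\varepsilon}$ bits in any representation. In Theorem 1 these bits are stored in $\theta$. The results concern expressive power, and no claim is made about training or numerical stability.

### 3.3. Second-Order Dynamical Systems

A target with a finite-dimensional state needs no growing memory. Lemma 2 then gives a model of fixed size, as proven in Appendix C.

**Theorem 3:** *Let $K'\subset C([0,T];\mathbb R^p)$ be compact. Consider*

$$
\hat{\mathbf x}''=\mathbf g(\hat{\mathbf x},\hat{\mathbf x}',\mathbf u),\qquad
\hat{\mathbf y}=\mathbf h(\hat{\mathbf x},\hat{\mathbf x}'),\qquad
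\hat{\mathbf x}(0)=\hat{\mathbf x}'(0)=\mathbf 0,
$$

*with $\hat{\mathbf x}\in\mathbb R^{\hat r}$ and $\hat{\mathbf y}\in\mathbb R^q$. Assume that $\mathbf g$ is locally Lipschitz, $\mathbf h$ is continuous, and the solution exists on $[0,T]$ for every $\mathbf u\in K'$. For every $\varepsilon>0$, there is a neural oscillator with an affine readout and*

$$
r=\hat r+q+6,\qquad w_\Gamma=24(\hat r+q)+8p+22,
$$

*such that $\|\mathbf y-\hat{\mathbf y}\|_{[0,T]}\le\varepsilon$ for all $\mathbf u\in K'$.*

**Remark 6:** Compared with Theorem 2 of Huang et al. (2025), the model has $q+6$ more units, and its parameter values depend on $T$ and may be large. Their Remark 13 proposes finding a lower bound for this approximation problem. Theorem 3 shows that a lower bound in terms of width must restrict either the auxiliary units or the parameter values.

## 4. Conclusions

In this study, matching upper and lower approximation bounds are established for ReLU neural oscillators. Three resources determine the error. The number of units limits the memory of the input, with a leading constant that is identified exactly. The product of the number and the magnitude of the parameters limits the information held about the target. The size of the readout limits the accuracy at the initial time. When the parameter values are unrestricted, Lipschitz causal operators are approximated at an algebraic rate, and second-order dynamical systems are approximated at a fixed size.

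## Appendix A. Proofs for Lemmas and Theorem 1 in Section 3.1

### A.1. Proof of Lemma 1

**Proof:** Put $b(t)=\sigma(\cos t-\cos\frac14)$ and $\mu=\min(1,\eta/(2T))$. With zero initial conditions, consider

$$
\begin{aligned}
&x_1''=1,\qquad x_2''=1-x_2,\qquad x_3''=\kappa_0\big[b(t-\pi+\tfrac14)-b(t-\pi-\tfrac14)\big],\\
&x_4''=x_4-S+\vartheta\,\sigma(1-t),\qquad x_5''=\mu S,\\
&S=\sigma(\kappa x_4+x_3')-\sigma(\kappa x_4-x_3')-\sigma(x_3').
\end{aligned}\tag{A.1}
$$

Here $t=x_1'$, $\cos t=1-x_2$, and $\sin t=x_2'$. Together with $x=\sigma(x)-\sigma(-x)$, these identities put Eq. (A.1) in the form of Eq. (2), with ten hidden neurons and 32 parameters.

On $t\ge0$, the function $g=x_3'$ is nonnegative and $2\pi$-periodic. It vanishes outside the intervals $P_k=2\pi k+[\pi-\frac12,\pi+\frac12]$, $k\ge0$. Choose $\kappa_0>0$ so that $\int_{P_k}g=1$, and put $\kappa=10\max g$. The quantity $S$ is $\kappa x_4$ clipped to $[-g,g]$.

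*Every sign sequence is generated exactly.* Given $\beta_k\in\{-1,1\}$, let $F=\beta_kg$ on $P_k$ and $F=0$ elsewhere. Put

$$
\vartheta=e\int_0^\infty e^{-\tau}F(\tau)\,d\tau,\qquad
X(t)=\frac12\int_0^\infty e^{-|t-\tau|}\big[F(\tau)-\vartheta\,\sigma(1-\tau)\big]d\tau.
$$

Then $|\vartheta|\le e^{3/2-\pi}/(1-e^{-2\pi})<1/5$ and $X''=X-F+\vartheta\sigma(1-t)$. Since $\int_0^1e^{-\tau}(1-\tau)\,d\tau=1/e$, it also holds that $X(0)=X'(0)=0$.

Let $t\in P_k$. The pulse on $P_k$ contributes at least $1/(2e)>0.18$ to $\beta_kX(t)$. In absolute value, the other pulses contribute at most $e\sum_{j\ge1}e^{-2\pi j}<0.01$, and the term with $\vartheta$ contributes at most $0.05$. Hence $\beta_k\kappa X\ge g$ on $P_k$.

Clipping $\kappa X$ to $[-g,g]$ therefore gives $F$ on each $P_k$. It also gives $F$ elsewhere, where $g=0$. Thus $X$ solves the equation of $x_4$, and uniqueness yields $x_4=X$ and $S=F$.

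*Choice of the signs.* For $\Omega\ge1$, replace $x_i(t)$ by $x_i(\Omega t)$ for $i\le4$, and replace $x_5(t)$ by $\Omega^{-1}x_5(\Omega t)$. This multiplies each parameter by at most $\Omega^2$. The free parameter is $\theta=\Omega^2\vartheta$. During the $k$th period, of length $2\pi/\Omega$, the velocity $s=x_5'$ changes monotonically by $\mu\beta_k$.

Recursively, choose $\beta_k=1$ if $s\le s^*$ at the start of that period, and $\beta_k=-1$ otherwise. The signs after time $T$ are arbitrary. Then $-\mu\le s\le m+\mu$ on $[0,T]$. On each interval of constancy of $s^*$, the inequality $|s-s^*|\le\mu$ holds after at most $m/\mu+2$ periods and then persists. Consequently,

$$
\int_0^T|s-s^*|\,dt\le\mu T+I(m+1)\Big(\frac m\mu+2\Big)\frac{2\pi}\Omega.
$$

The choice $\Omega=4\pi I(m+1)(m/\mu+2)/\eta$ proves both assertions. ∎

### A.2. Proof of Lemma 2

**Proof:** The units are $\mathbf z$, the five units of Lemma 1, and one further unit whose velocity $a$ serves as an accumulator.

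*Gates.* Let $\psi_0$ be clipping to $[-3R,3R]$, and let $\psi_+$ be clipping to $[0,3R]$. For either function $\psi$ and an integer $l$, define

$$
\mathcal G_l^\psi(s,v)=\psi\big(v+6R(s-l)\big)-\psi\big(6R(s-l)\big).
$$

A gate uses four ReLU neurons and is $12R$-Lipschitz in $s$. Also $|\mathcal G_l^{\psi_+}|\le3R$. If $s$ is an integer and $|v|\le3R$, the gate equals $\psi(v)$ when $s=l$ and equals zero otherwise.

Number the following $m=6n+2p+3$ instructions by $l=1,\dots,m$. The rate $\Lambda$ is fixed below.

| Instruction | Equation | Term | Effect when $s=l$ |
|---|---|---|---|
| reset | $a'$ | $-\Lambda\,\mathcal G_l^{\psi_0}(s,a)$ | $a'=-\Lambda a$ |
| load $\pm d_i$, $i\le2n+p+1$ | $a'$ | $\pm\Lambda\,\mathcal G_l^{\psi_0}(s,d_i)$ | $a'=\pm\Lambda d_i$ |
| apply $\pm$ to $z_j$, $j\le n$ | $z_j''$ | $\pm2Q^2\,\mathcal G_l^{\psi_+}(s,a)$ | $z_j''=\pm2Q^2\sigma(a)$ |

The right-hand side of each equation is the sum of its terms, and $s=0$ means idle. The width is $4m+10=24n+8p+22$. Each gate neuron has at most four parameters, including its outgoing weight.

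*Schedule.* Put $\epsilon=\eta/(4TQ^2+3)\le1/3$. Divide every slot into cycles of equal length $\Delta$. Choose the largest such $\Delta$ for which $12RQ^2\Delta\le\epsilon$ and every input varies by at most $\epsilon$ in time $\Delta$. Define $\Lambda$ by

$$
\Lambda\Delta/(4Q)=\ln(3R/\epsilon)>1.
$$

Divide each cycle into $Q$ frames of length $\Delta/Q$. In frame $k$, the ideal signal $s^*$ performs the following steps:

1. Reset for time $\Delta/(4Q)$.
2. For each $i$, load $\operatorname{sign}(a_{k,i})d_i$ for time $|a_{k,i}|/\Lambda$.
3. Apply $\operatorname{sign}(c_k)$ to $z_{j_k}$ for time $\Delta|c_k|/(2Q^2)$.
4. Remain idle until the frame ends.

Steps 2 and 3 take at most $\Delta/(4Q)$ and $\Delta/(2Q)$, so the steps fit in the frame. The signal $s^*$ has at most $I=(T/\Delta)Q(2n+p+4)$ intervals of constancy. By Lemma 1, generate $s$ so that

$$
12Rm\max(\Lambda,2Q^2)\int_0^T|s-s^*|\,dt\le\epsilon.
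$$

Along the actual trajectory, each equation then holds with $s^*$ in place of $s$, up to a remainder whose $L^1$ norm is at most $\epsilon$. Only $\theta$ depends on the program.

*The accumulator.* Fix an input and an interval $[0,t_*]$ on which $|\mathbf d|\le R$. As long as $|a|\le3R$, the gates with $s^*$ have the effects in the table. Apply variation of constants from the start of a frame. At any time in that frame after the reset, $a$ differs from the amount loaded so far by at most

$$
3Re^{-\Lambda\Delta/(4Q)}+\epsilon=2\epsilon.
$$

The amount loaded has magnitude at most $R$. Hence $|a|\le R+2\epsilon$ at these times, and $|a|\le R+3\epsilon\le2R$ during the next reset. During the first reset, $|a|\le\epsilon$. By continuity, $|a|$ never reaches $3R$ on $[0,t_*]$.

*The residual.* The gate bound gives $|\mathbf z''|\le12RQ^2$, and $|\mathbf z'|\le R$. Thus $\mathbf d$ varies by at most $\epsilon$ in a cycle. If the cycle starts at $t_0$, then

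$$
|a-\mathbf a_k\cdot\mathbf d(t_0)|\le3\epsilon
$$

throughout step 3 of frame $k$. Over a complete cycle, the apply instructions therefore add $\Delta\,\mathbf G(t_0,\mathbf d(t_0))$ to $\mathbf z'$, with error at most $3\epsilon Q^2\Delta$. This vector differs from the integral of $\mathbf G$ over the cycle by at most $\epsilon Q^2\Delta$.

The complete cycles thus contribute at most $4TQ^2\epsilon$ to the left side of Eq. (3). The remainder contributes at most $\epsilon$. A final incomplete cycle contributes at most $\epsilon+RQ^2\Delta\le2\epsilon$. The total is at most $\eta$.

For $L$-Lipschitz inputs, $1/\Delta$, $\Lambda$, $I$, and the reciprocal of the accuracy required from Lemma 1 are all bounded by $(2nQR/\eta)^C$. This proves the parameter bound. ∎

### A.3. Proof of Lemma 3

**Proof:** Let $d\le p(2M+1)$ be the length of $\mathbf S_\tau\mathbf u$, and put $\ell=\gamma Lh/2$. For $\mathbf k\in\mathbb Z^d$, define

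$$
K_{\mathbf k}=\{\mathbf u\in K:|\mathbf S_\tau\mathbf u-\ell\mathbf k|\le\ell\},\qquad\mathcal I=\{\mathbf k:K_{\mathbf k}\ne\emptyset\}.
$$

In each channel, the first entry of $\mathbf k\in\mathcal I$ has magnitude at most $B/\ell+1$, and consecutive entries differ by at most $2/\gamma+2$. Hence

$$
\#\mathcal I\le(2B/\ell+3)^p(9/\gamma)^{2pM}\le(2/\gamma)^{CM}.
$$

Two inputs in $K_{\mathbf k}$ differ by at most $2\ell$ at the sampling times, which include $0$ and $\tau$. Their difference is $2L$-Lipschitz, and every point of $[0,\tau]$ is within $h/2$ of a sampling time. They therefore differ by at most $2\ell+Lh=(1+\gamma)Lh$ on $[0,\tau]$.

By Assumption 2, applied at times $\tau$ and $0$, the oscillation of $\Psi_j[\cdot](\tau)$ on $K_{\mathbf k}$ is at most $2E_j$. Let $y_{\mathbf k}$ be the average of its supremum and infimum there. Then $|y_{\mathbf k}|\le\omega(T)$.

Fix a smooth $\beta\ge0$, supported in $(-1,1)$, whose integer translates sum to one. Put

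$$
\tilde F(\boldsymbol\zeta)=\sum_{\mathbf k\in\mathcal I}y_{\mathbf k}\prod_{i=1}^d\beta(\zeta_i/\ell-k_i).
$$

At $\boldsymbol\zeta=\mathbf S_\tau\mathbf u$, this is a convex combination of values $y_{\mathbf k}$ with $\mathbf u\in K_{\mathbf k}$. Thus $\tilde F$ satisfies Eq. (4) with $\delta=0$.

It remains to approximate $\tilde F$ on $[-B,B]^d$, for which the sampling method of Barron (1993) and Yukich et al. (1995) is used. Write $\tilde F(\boldsymbol\zeta)=\int e^{\mathrm i\boldsymbol\lambda\cdot\boldsymbol\zeta}\hat F(\boldsymbol\lambda)\,d\boldsymbol\lambda$, and put $C_\beta=\int(1+|\lambda|)^2|\hat\beta(\lambda)|\,d\lambda$. Scaling and the inequality $1+|\boldsymbol\lambda|_1\le\prod_i(1+|\lambda_i|)$ give

$$
Z:=\int(1+B|\boldsymbol\lambda|_1)^2|\hat F|\,d\boldsymbol\lambda\le\#\mathcal I\,\omega(T)(1+B/\ell)^2C_\beta^d\le\omega(T)(2/\gamma)^{CM}.
$$

Since $\tilde F$ is real, it is an integral against $|\hat F|$ of functions $g(x)=\cos(B|\boldsymbol\lambda|_1x+\arg\hat F(\boldsymbol\lambda))$, evaluated at $x=\boldsymbol\lambda\cdot\boldsymbol\zeta/(B|\boldsymbol\lambda|_1)\in[-1,1]$. Taylor's formula reads

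$$
g(x)=g(-1)\sigma(1)+g'(-1)\sigma(x+1)+\int_{-1}^1g''(b)\,\sigma(x-b)\,db.
$$

Therefore $\tilde F(\boldsymbol\zeta)=\int\sigma(\mathbf a\cdot\boldsymbol\zeta/B+b)\,d\mu(\mathbf a,b)$ on the cube. Here $\mu$ is a signed measure on $\{|\mathbf a|_1\le1,\ |b|\le1\}$ with total variation $\|\mu\|\le2Z$.

If $\mu=0$, take $F_{\tau,j}=0$. Otherwise, draw $V$ independent samples from $|\mu|/\|\mu\|$. Give them coefficients $c_k=\pm\|\mu\|/V$ according to the sign of $\mu$, and call the resulting network $F$.

Let $\epsilon_k$ be independent uniform signs. Symmetrization bounds the expected uniform deviation by twice the corresponding Rademacher average. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) removes a 1-Lipschitz function vanishing at zero from that average, at the cost of another factor two. Thus

$$
\mathbb E\sup_{\boldsymbol\zeta}|F-\tilde F|\le\frac{4\|\mu\|}V\,\mathbb E\sup_{\boldsymbol\zeta}\Big|\sum_{k=1}^V\epsilon_k(\mathbf a_k\cdot\boldsymbol\zeta/B+b_k)\Big|\le\frac{4(d+1)\|\mu\|}{\sqrt V}.
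$$

An integer $V$ of the stated size, independent of $\Phi,\tau,j$, makes this at most $\delta$ and ensures $|c_k|\le1$. Some realization of $F$ then satisfies Eq. (4). ∎

### A.4. Proof of Lemma 4

**Proof:** Let $\epsilon(t)$ be the residual in the hypothesis. Then $\epsilon(0)=0$ and $v''+2\nu v'+\nu^2v=\nu^2\xi+\epsilon'$ almost everywhere. Since $H_\nu(0)=0$, integration by parts gives

$$
v=H_\nu*\xi+\nu^{-2}H_\nu'*\epsilon.
$$

The last term has magnitude at most $\eta$, because $\int_0^\infty|H_\nu'|=2\nu/e$. Hence $|v|\le Y+1$. The hypothesis then gives $|v'|\le1+2\nu(Y+1)+\nu^2T(2Y+1)$, which implies the stated bound.

Extend $\psi$ by zero to negative times. Then $|\psi(t-s)-\psi(t)|\le\omega(\min(s,T))$ for $s\ge0$, so $|H_\nu*\psi-\psi|\le\omega_\nu$. The triangle inequality completes the proof. ∎

### A.5. Proof of Theorem 1

**Proof:** It suffices to obtain the error $E_j+6\delta$ and then replace $\delta$ by $\delta/6$. Take $V$ from Lemma 3, and choose $\nu\ge1$ with $\omega_\nu\le\delta$. Let $J$ be the least positive multiple of $2M$ for which $\rho=T/J$ satisfies

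$$
\rho<h,\qquad\max\big\{\rho,\ \omega(\rho),\ 2M\nu\,\omega(T)\rho,\ C_1MV\rho\big\}\le\delta.\tag{A.2}
$$

The constant $C_1$ is specified below. The $2M$ slots that start at $t_0,\dots,t_{2M-1}$ are *sampling slots*. All others are *evaluation slots*.

*The program.* Use $n=pM+q$ units. They are the memory units $w_{ik}$, with $1\le i\le p$ and $0\le k<M$, and the output units $v_j$. The component of $\mathbf G$ for $w_{ik}$ is $u_i/\rho$ on the slots that start at $t_{2k}$ and $t_{2k+1}$. It is zero on all other slots.

Each memory unit thereby stores two samples, which can be recovered from its position and velocity. For an evaluation slot that starts at $\tau$, define a linear estimate $\mathbf P_\tau\mathbf d$ of $\mathbf S_\tau\mathbf u$ as follows. Its last block is the current input. If $t_{2k}<\tau<t_{2k+1}$, estimate $u_i(t_{2k})$ by $w_{ik}'$. If $t_{2k+1}<\tau$, estimate $u_i(t_{2k})$ and $u_i(t_{2k+1})$ by

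$$
\frac{w_{ik}-(\tau-t_{2k+1})w_{ik}'}h\qquad\text{and}\qquad\frac{(\tau-t_{2k})w_{ik}'-w_{ik}}h,\tag{A.3}
$$

respectively. The operator norm of $\mathbf P_\tau$ is at most $CM$.

The component of $\mathbf G$ for $v_j$ is $\nu^2\xi_j-2\nu v_j'-\nu^2v_j$. Here $\xi_j=F_{\tau,j}(\mathbf P_\tau\mathbf d)$ on the evaluation slot that starts at $\tau$, and $\xi_j=0$ on sampling slots. By homogeneity of $\sigma$, this is an $(n,J,Q)$-program with $Q=\lceil C(J+\nu^2MV)\rceil$.

Apply Lemma 2 with $\eta=\rho$ and

$$
R=1+(1+T)\max\big\{2B+1,\ 3\nu^2(\omega(T)+3)\big\}.
$$

This gives the stated size, and only $\theta$ depends on $\Phi$.

*Recovery of the samples.* Fix $\mathbf u\in K$. Let $t_*$ be the first time at which a position or velocity of these $n$ units reaches magnitude $R$, or $T$ if there is no such time. Let $t\le t_*$ lie in an evaluation slot that starts at $\tau$. Eq. (3) and its integral give

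$$
w_{ik}'(t)=\sum_lu_i(t_l)+O(\rho),\qquad w_{ik}(t)=\sum_l(\tau-t_l)u_i(t_l)+O(\rho).
$$

Both sums run over $l\in\{2k,2k+1\}$ with $t_l<\tau$, and the implicit constants depend only on $B,L,T$. Substitution in Eq. (A.3) yields $|\mathbf P_\tau\mathbf d(t)-\mathbf S_\tau\mathbf u|\le CM\rho$.

The network $F_{\tau,j}$ is globally $(V/B)$-Lipschitz. Hence, for a constant $C_1$ depending only on $B,L,T$,

$$
|\xi_j(t)-F_{\tau,j}(\mathbf S_\tau\mathbf u)|\le C_1MV\rho\le\delta.
$$

Eqs. (4) and (A.2) now give, on evaluation slots,

$$
|\xi_j(t)-\Psi_j[\mathbf u](t)|\le E_j+3\delta,\qquad|\xi_j(t)|\le\omega(T)+2.\tag{A.4}
$$

*The trajectory stays in range.* On $[0,t_*]$, Eq. (3) gives $|w_{ik}'|\le2B+1$ and $|w_{ik}|\le T(2B+1)$. Lemma 4, with $Y=\omega(T)+2$, bounds $|v_j|$ and $|v_j'|$ by $R-1$. Thus the magnitude $R$ is never reached, and $t_*=T$.

*The error.* The sampling slots have total length $2M\rho$, and $|\xi_j-\Psi_j[\mathbf u]|\le\omega(T)$ on them. Since $H_\nu\le\nu$, Lemma 4 and Eqs. (A.2) and (A.4) give

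$$
|v_j-\Psi_j[\mathbf u]|\le E_j+3\delta+2M\nu\,\omega(T)\rho+\omega_\nu+\rho\le E_j+6\delta.
$$

If $\omega(s)=Ds$, take $\nu=\max(1,2D/\delta)$. Then $V$, $J$, $Q$, $R$, and $1/\rho$ are at most $(2/\gamma)^{CM}\delta^{-C}$, and the parameter bound follows from Lemma 2.

Finally, $\mathbf v+\Pi_0(\mathbf u(0))$ is a ReLU MLP, because each $v_j$ can be carried through the layers as the pair $\sigma(v_j),\sigma(-v_j)$. ∎

## Appendix B. Proofs for Lemmas and Theorem 2 in Section 3.2

### B.1. Proof of Lemma 5

**Proof:** Divide $[0,T_0]$ into $m$ equal intervals with midpoints $\tau_k$. Let $b_k$ be the tent function of height $\alpha$ supported on the $k$th interval. For $\mathbf z\in[-1,1]^{pm}$, let $\mathbf u_{\mathbf z}$ have components $\sum_kz_{ik}b_k$. This input belongs to $K$, and it vanishes at time zero and on $[T_0,T]$.

Define

$$
\chi(x)=\tfrac12\operatorname{sign}(x)\,\phi\big(2\min(|x|,\alpha)\big).
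$$

This function has modulus $\phi$. For arguments of equal sign, this follows from the subadditivity of a concave modulus. For opposite signs, it follows from $\frac12\phi(2|x|)+\frac12\phi(2|y|)\le\phi(|x|+|y|)$.

Divide $[T_0,T]$ into $pm$ equal intervals, indexed by $(i,k)$. Let $\zeta_{ik}$ be one arch of $\sin^2$, rescaled to its interval and zero elsewhere. Put

$$
\Phi[\mathbf u](t)=\sum_{i,k}\zeta_{ik}(t)\,\chi\big(u_i(\tau_k)\big).
$$

At most one term is nonzero at each time, and all terms vanish before $T_0$. Hence $\Phi\in\mathcal F_\phi$, and $\Phi$ starts at rest. If $T_0=T/2$ and $\phi(s)=A's$, its time derivative is at most $(2\pi pm/T)A'\alpha\le2pA'L$ in magnitude.

The Borsuk–Ulam theorem (Borsuk, 1933) states that a continuous map from a sphere $S^k$ to $\mathbb R^n$, with $n\le k$, takes equal values at some antipodal pair. The map $\mathbf z\mapsto(\mathbf x(T_0),\mathbf x'(T_0))\in\mathbb R^{2r}$ is continuous on the boundary of $[-1,1]^{pm}$, and $2r\le pm-1$. Thus, for some boundary point $\mathbf z$, the inputs $\mathbf u_{\mathbf z}$ and $\mathbf u_{-\mathbf z}$ produce the same state at $T_0$.

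These inputs agree at time zero and on $[T_0,T]$. By uniqueness, the two model outputs agree on $[T_0,T]$. However, $|z_{ik}|=1$ for some $(i,k)$. At the peak of $\zeta_{ik}$, the two target values are $\pm\frac12\phi(2\alpha)$. One of the two errors is therefore at least $\frac12\phi(2\alpha)$. ∎

### B.2. Proof of Lemma 6

**Proof:** Let $m=\lceil C_2\ln(NW)\rceil$, with $C_2$ a sufficiently large constant, and put $\alpha=LT/(4m)$. Then $\alpha\le B$ and $2A\alpha/T\le D$. Use the tents of Appendix B.1 with $T_0=T/2$, in the first channel only and with coefficients $\pm1$. This gives $2^m$ inputs $\mathbf u_k\in K$ at mutual distance $2\alpha$.

For each choice of signs $\varsigma_1,\dots,\varsigma_{2^m}$, define

$$
\Phi_\varsigma[\mathbf u](t)=A\,\sigma(2t/T-1)\sum_k\varsigma_k\,\sigma\big(\alpha-\|\mathbf u-\mathbf u_k\|_{[0,T/2]}\big).
$$

At most one summand is nonzero for each input. The sum is 1-Lipschitz in $\mathbf u$. Indeed, if $\mathbf u$ and $\tilde{\mathbf u}$ activate different indices $k$ and $l$, then

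$$
(\alpha-\|\mathbf u-\mathbf u_k\|)+(\alpha-\|\tilde{\mathbf u}-\mathbf u_l\|)\le\|\mathbf u-\tilde{\mathbf u}\|,
$$

and the other cases are immediate. Thus $\Phi_\varsigma\in\mathcal L_0$ and $\Phi_\varsigma[\mathbf u_k](T)=A\alpha\varsigma_k$.

Suppose that one architecture with at most $N$ parameters, each of magnitude at most $W$, approximates every $\Phi_\varsigma$ with error below $A\alpha/2$. Its readout has at most $N$ layers, since otherwise a weight matrix vanishes and the output is constant.

Put $\lambda=(NW)^2$ and $\mathbf X=(\mathbf x,\mathbf x')$. The vector field of $\mathbf X$ is $\lambda$-Lipschitz in $\mathbf X$. Both its magnitude and its Lipschitz constant in the parameters are at most $C\lambda(1+|\mathbf X|)$. Grönwall's inequality first gives $|\mathbf X|\le e^{C\lambda}$. A second application shows that $\mathbf X(T)$ is $e^{C\lambda}$-Lipschitz in the parameters. The readout multiplies these bounds by at most $(2NW)^{CN}\le e^{C\lambda}$. Hence $y(T)$ is $e^{C\lambda}$-Lipschitz in the parameters, uniformly on $K$.

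The $2^{2^m}$ approximants thus have parameter vectors at mutual distance at least $A\alpha e^{-C\lambda}$. Counting separated points in $[-W,W]^N$ gives

$$
2^{2^m}\le\Big(1+\frac{2We^{C\lambda}}{A\alpha}\Big)^N,\qquad\text{so}\qquad2^m\le C(NW)^3m.
$$

This is false when $C_2$ is large. Therefore $\mathcal E(\mathcal L_0;N,W)\ge A\alpha/2\ge c/\ln(NW)$. ∎

### B.3. Proof of Theorem 2

**Proof:** Three published results on ReLU networks are used.

- **(R1)** Networks with one hidden layer are uniformly dense in the continuous functions on a compact subset of a Euclidean space (Leshno et al., 1993).
- **(R2)** Fully connected networks of width $2p+10$ with $N$ weights approximate every 1-Lipschitz function on $[0,1]^p$ with uniform error $O(N^{-2/p})$ (Yarotsky, 2018, Theorem 2).
- **(R3)** An architecture that approximates the unit ball of $W^{1,\infty}([0,1]^p)$ with uniform error $\varepsilon<1$ has at least $c\,\varepsilon^{-p/2}$ weights, counting connections and computation units (Yarotsky, 2017, Theorem 4(a)).

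*(a)* Apply Theorem 1 with $M=\lfloor(r-7)/p\rfloor\ge(r-p-6)/p$, leaving any unused units at rest. Let $\gamma$, $\delta$, and the error of $\Pi_0$ tend to zero, using (R1) for the last. This proves the upper bound.

In Lemma 5, $2r/p<m\le(2r+p)/p$. The condition on $r$ therefore gives $\alpha=LT_0/(2m)$, and letting $T_0\to T$ proves the lower bound. The asymptotic formula follows from $\phi(\lambda s)\le\lambda\phi(s)$ for $\lambda\ge1$.

*(b)* An architecture with $N$ parameters has at most $N$ units whose equations are not identically zero. The other units stay at rest. Apply Lemma 5 with $r=N$, $T_0=T/2$, and $A'=\min(A,D/(2pL))$. The resulting operator lies in $\mathcal L_0$ and forces an error of at least $c/N$. Together with Lemma 6, this proves the lower bound.

For the upper bound, apply Theorem 1 with $\gamma=1$ and $\delta=1/M$. The error is at most $(ALT+1)/M$. For some constant $C_3$, the model has at most $C_3M$ parameters, each of magnitude at most $e^{C_3M}$. Choose

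$$
M=\lfloor c_0\min(N,\ln(NW))\rfloor,
$$

where $c_0$ is a small constant and $N$ is large enough that $M\ge1$. The error then has the required order. If $W\ge N$, both $C_3M\le N$ and $e^{C_3M}\le W$ hold for small $c_0$.

If $W<N$, then $M\le2c_0\ln N$. Put $U=\lceil e^{C_3M}\rceil$, and write the output biases of $\Gamma$ as multiples of $\sigma(1)$. Replace each hidden neuron by $U^2$ copies, dividing its incoming weights, bias, and outgoing weights by $U$. By homogeneity, $\Gamma$ is unchanged. All parameters now have magnitude at most one. Their number is at most $CMU^2\le N$ for small $c_0$ and large $N$.

*(c)* For $\Phi\in\mathcal L$, the function $f$ is $A$-Lipschitz. Apply Theorem 1 with $M=\lfloor c_0N\rfloor$, $\gamma=1$, and $\delta=1/M$. Take $\Pi_0$ from (R2), after rescaling, with at most $c_0N$ weights. Carrying $v$ through its layers costs $O(c_0N)$ further parameters. For small $c_0$, the total is at most $N$, and the error is $O(N^{-1}+N^{-2/p})$.

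Conversely, $\mathcal L$ contains the operator $\Phi[\mathbf u](t)=f(\mathbf u(0))$ for every $A$-Lipschitz $f$. At time zero, the model output is $\Pi(\mathbf 0,\mathbf u(0),0)$. After neurons without outgoing parameters are deleted, this is a fixed ReLU architecture with at most $2N+1$ weights in the sense of (R3). Its worst-case error is therefore at least $cN^{-2/p}$. The bound $c/N$ follows from part (b), since $\mathcal L_0\subset\mathcal L$. ∎

## Appendix C. Proof of Theorem 3 in Section 3.3

**Proof:** Subtract the constant $\mathbf h(\mathbf 0,\mathbf 0)$ from $\mathbf h$, and restore it through the bias of the readout. Then $\hat{\mathbf y}(0)=\mathbf 0$. Solutions depend continuously on the input, and $K'$ is compact. Hence some $R_0\ge1$ bounds all of $\mathbf u,\hat{\mathbf x},\hat{\mathbf x}',\hat{\mathbf y}$, and the outputs have a common modulus $\omega$.

Let $\mathcal B=[-R_0-1,R_0+1]^{2\hat r+p}$, and let $L_g$ be a Lipschitz constant of $\mathbf g$ on $\mathcal B$. Put $\delta=\min(1,\varepsilon/3)$, choose $\nu\ge1$ with $\omega_\nu\le\delta$, and put $R=1+3\nu^2(1+T)(R_0+2)$.

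For $0<\eta\le\delta$, result (R1) gives one-hidden-layer networks $\tilde{\mathbf g}$ and $\tilde{\mathbf h}$ within $\eta$ of $\mathbf g$ and $\mathbf h$ on $\mathcal B$. The right-hand sides of

$$
\mathbf w''=\tilde{\mathbf g}(\mathbf w,\mathbf w',\mathbf u),\qquad
\mathbf v''=\nu^2\tilde{\mathbf h}(\mathbf w,\mathbf w')-2\nu\mathbf v'-\nu^2\mathbf v
$$

form an $(\hat r+q,1,Q)$-program for some $Q$. Apply Lemma 2 with these $R$ and $\eta$, and let $\mathbf w,\mathbf v$ denote the units of the resulting oscillator. Its size is as stated.

Stop when $|(\mathbf w,\mathbf w')|$ reaches $R_0+1$, when $|(\mathbf v,\mathbf v')|$ reaches $R$, or at time $T$. Until then, Eq. (3) and Grönwall's inequality give

$$
|(\mathbf w,\mathbf w')-(\hat{\mathbf x},\hat{\mathbf x}')|\le(1+T)\,\eta\,e^{(1+L_g)T}.
$$

Choose $\eta$ so small that this bound is below one. By uniform continuity of $\mathbf h$ on $\mathcal B$, it can also be arranged that $\boldsymbol\xi=\tilde{\mathbf h}(\mathbf w,\mathbf w')$ satisfies $|\boldsymbol\xi-\hat{\mathbf y}|\le\delta$. This choice does not depend on the input or on $Q$.

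Lemma 4, with $Y=R_0+1$, gives $|(\mathbf v,\mathbf v')|\le R-1$. Neither threshold is therefore reached, and the estimates hold on $[0,T]$. The same lemma yields $|\mathbf v-\hat{\mathbf y}|\le\delta+\omega_\nu+\eta\le\varepsilon$. ∎
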